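\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\nnz}{\mathtt{nnz}}
\DeclareMathOperator{\diag}{\mathtt{diag}}
\DeclareMathOperator{\range}{\mathtt{range}}
\DeclareMathOperator{\tr}{\mathtt{tr}}
\DeclareMathOperator{\rank}{\mathtt{rank}}
\DeclareMathOperator{\sd}{\mathtt{sd}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Sketch Sizes and Faster Algorithms\\ for Regularized Low-Rank Approximation}
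\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sketching algorithms for regularized low-rank approximation of a matrix $A\in\R^{n\times d}$. For the rank-$k$ ridge problem $\min_{Y,X}\norm{YX-A}_F^2+\lambda\norm{Y}_F^2+\lambda\norm{X}_F^2$, Avron, Clarkson and Woodruff find a $(1+\eps)$-approximate solution in time
$O(\nnz(A))+\tO((n+d)\eps^{-1}k\min\{k,s/\eps\})+\poly(s/\eps)$,
where $s\le k$ bounds the statistical dimension of an optimal $Y$. We reduce this to
\[
O\bigl(\nnz(A)+(n+d)\,\eps^{-1}s\,k^{\gamma}\bigr)+\poly(s/\eps)
\]
for every fixed $\gamma>0$. The coefficient of $n+d$ improves on later work as well, including for $\lambda=0$. The algorithm uses only a linear sketch of dimension $O(\min\{nd,(n+d)s/\eps\})$, with no logarithmic factor and no additive term. We prove that this dimension is optimal once $s$ exceeds a constant multiple of $\sqrt\eps$; for $s\le\sqrt\eps/2$ no sketch is needed. The same sketch dimension suffices for \emph{every} regularizer that is a monotone function of the singular values, convex or not, with a natural extension of the statistical dimension. The earlier bounds for general regularizers were polynomial in $k/\eps$, however strong the regularization.
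\end{abstract}

\section{Introduction}

Regularization lowers the number of degrees of freedom of a fitted model, and one may hope that it lowers the cost of fitting to the same extent. Avron, Clarkson and Woodruff \cite{ACW} showed that this is so for sketched ridge regression: the statistical dimension can replace the rank in the size of the sketch. For low-rank approximation they obtained part of such a statement. With a ridge penalty, their two sketches of the input have sizes about $s/\eps$ and $\min\{k/\eps,s/\eps^2\}$, where $k$ is the target rank and $s$ the statistical dimension. Writing down the solution costs a further factor of $k$. For other penalties, their bounds do not improve with the amount of regularization.

We show that the right size is $s/\eps$ on both sides. It suffices for all monotone penalties on the singular values, it is necessary for the ridge penalty, and the work per row and column of the input can be made almost linear in it.

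\subsection{Results}

Our main results are Theorem~\ref{thm gen}, on general regularizers, Theorem~\ref{thm ridge}, on the ridge problem, and Theorem~\ref{thm lower}, the lower bound. We need two definitions to state them. Let $\sigma(A)=(\sigma_1,\sigma_2,\dots)$ be the singular values of $A$, in nonincreasing order and followed by zeros.

\begin{definition}[Spectral Regularizer]
A \emph{spectral regularizer} is a function $g$ from finitely supported nonnegative sequences to $[0,\infty]$, with $g(0)<\infty$, that is invariant under permutations, nondecreasing in each entry, and lower semicontinuous on each $\R^j_{\ge0}$. For a matrix $Z$, put $g(Z)\equiv g(\sigma(Z))$. Call $g$ \emph{tame} if $g((1+\delta)z)\le(1+O(\delta))g(z)$ for all $z$ and all $\delta\in[0,1]$.
\end{definition}

Schatten norms and quasi-norms, their fixed powers, rank penalties, and sums and minima of these are all tame. A constraint such as $\norm{Z}_*\le\mu$ is a spectral regularizer that is not tame. The problem we study is
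\begin{equation}\label{eq gen}
\Delta_*\equiv\min_{\rank(Z)\le k}\ \norm{Z-A}_F^2+g(Z).
\end{equation}
By Mirsky's inequality $\norm{Z-A}_F\ge\norm{\sigma(Z)-\sigma(A)}$, the value $\Delta_*$ is the minimum of $\norm{z-\sigma(A)}^2+g(z)$ over sequences $z\ge0$ with at most $k$ nonzero entries. Since $g$ is monotone, a minimizer $z^*$ has $z^*_i\le\sigma_i$.

\begin{definition}[Statistical Dimension]
The \emph{statistical dimension} of \eqref{eq gen} is $\sd_{g,k}(A)\equiv\sum_{i:\sigma_i>0}z_i^*/\sigma_i$. If there are several minimizers $z^*$, any one may be used.
\end{definition}

This is the trace of the ``hat matrix'' taking $A$ to its regularized fit, and it is at most $k$. The ridge problem
\begin{equation}\label{eq ridge}
\min_{Y\in\R^{n\times k},\,X\in\R^{k\times d}}\ \norm{YX-A}_F^2+\lambda\norm{Y}_F^2+\lambda\norm{X}_F^2
\end{equation}
is the case $g(Z)=2\lambda\norm{Z}_*$. There $z_i^*=(\sigma_i-\lambda)_+$ for $i\le k$, and optimal factors $Y^*,X^*$ are the left and right singular vectors of $A$ scaled by $\sqrt{z_i^*}$. So $\sd_{g,k}(A)=\sum_{i\le k,\,\sigma_i>\lambda}(1-\lambda/\sigma_i)$, which is the quantity $\sd_\lambda(Y^*)$ of \cite[\S3]{ACW}. As there, sketch sizes are set from a given upper bound $s\le k$ on the statistical dimension. The choice $s=k$ is always valid.

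A \emph{linear sketch of dimension $L$} is a random linear map $\R^{n\times d}\to\R^L$, drawn independently of $A$. It can be maintained in one pass over additive updates to $A$.

\subsubsection{Ridge Low-rank Approximation}

\begin{theorem}[Short version of Thm.~\ref{thm ridge}]
Fix $\gamma>0$, and suppose $\sd_\lambda(Y^*)\le s$. With probability at least $9/10$, a $(1+\eps)$-approximate minimizer of \eqref{eq ridge} can be computed from a linear sketch of dimension $O(\min\{nd,(n+d)s/\eps\})$. Sketching and solving together take time
\[
O\bigl(\nnz(A)+(n+d)\,\eps^{-1}s\,\min\{k,s/\sqrt\eps\}^{\gamma}\bigr)+\poly(s/\eps).
\]
\end{theorem}

The table compares this with the closest earlier results. Each running time is $O(\nnz(A))$, plus $n+d$ times the listed coefficient, plus a polynomial independent of $n$ and $d$ up to logarithms.

\begin{center}
\begin{tabular}{lll}
\hline
 & regularizer & coefficient of $n+d$\\
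\hline
Avron \emph{et al.} \cite[Thm.~3]{ACW} & ridge & $\tO(\eps^{-1}k\min\{k,s/\eps\})$\\
Avron \emph{et al.} \cite[Thm.~7]{ACW} & general & $\tO(\poly(k/\eps))$\\
Chepurko \emph{et al.} \cite[Thm.~1.3]{CCKW} & none & $O(\eps^{-1}(k^{\omega-1}+k^{1.01}))$\\
Theorems~\ref{thm gen} and~\ref{thm ridge} & none, ridge, or any tame $g$ & $O(\eps^{-1}s\,k^{\gamma})$\\
Theorem~\ref{thm gen} & any $g$ & $O((s/\eps)^{1+\gamma})$\\
\hline
\end{tabular}
\end{center}

Here $\omega$ is the exponent of matrix multiplication. The detailed theorem of \cite{ACW} charges only $\tO(\eps^{-1}ks)$ to the larger of $n$ and $d$; we gain a factor $k^{1-\gamma}$ over that too. For $\lambda=0$ and constant $\eps$, our first two terms are within a factor $k^\gamma$ of the size of the input and output. The degree of our additive polynomial depends on $\gamma$, and is larger than the degree worked out in \cite{ACW}. Theorem~\ref{thm small} therefore gives a second algorithm, whose additive term is no larger than theirs and whose coefficient of $n+d$ is $\tO(\eps^{-1}s\,k^{\omega-2+\gamma})$.

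Regarding related work, the use of a row sketch, a column sketch and a small ``core'' sketch comes from \cite{CW09,CW13,BWZ,ACW}. Our saving in the last step, where the factors are multiplied out, is an application of the rectangular matrix multiplication bound of Lotti and Romani \cite{LR}. The new ingredients are the analysis of the sketches and the treatment of the core, described next.

\subsubsection{General Regularization}

\begin{theorem}[Implied by Thm.~\ref{thm gen}]
There is a linear sketch of dimension $O((n+d)s/\eps)$ such that, for each spectral regularizer $g$ and each $A$ with $\sd_{g,k}(A)\le s$, a $(1+\eps)$-approximate minimizer of \eqref{eq gen} can be recovered with probability at least $9/10$. The time needed is $O(\nnz(A)+(n+d)(s/\eps)^{1+\gamma})+\poly(\lceil s\rceil/\eps)$, plus the time to solve one diagonal instance of size $O(\min\{k,s/\eps\})$.
\end{theorem}

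The proof has two parts. In \S\ref{sec range} we show that restricting the solution to the span of a sketch with $m$ columns costs a factor $1+O(s/m)$, and at most doubles the statistical dimension of a near-optimal solution. The second property is what lets us repeat the step on the other side with the same $m$. This leaves a core problem of size $O(m)\times O(m)$. With only $O(m^2)$ further measurements, our estimate of the core has squared error comparable to $\Delta_*$, so it cannot simply be substituted for the core. In \S\ref{sec noisy} we show that it is enough to shrink the singular values of the estimate first. The shrinkage acts as an extra penalty on the statistical dimension, and this penalty cancels the correlation between the solution and the noise.

The regularizers $f(Y,X)\ge0$ of \cite[\S6]{ACW} give spectral regularizers through $g(Z)\equiv\min_{YX=Z}f(Y,X)$, assuming as there that the minima exist. Their invariance conditions make $g$ a function of $\sigma(Z)$, and reduction by contractions makes it monotone. Their embedding inheritance condition, applied to the embedding $(1+\delta)I$, makes it tame. Li and Woodruff \cite{LW} study functions of the singular values of the residual $A-Z$, which is a different problem. Oh \emph{et al.} \cite{OMTK} accelerate singular value thresholding by random projection, using several passes over the matrix. Our shrinkage rule has the form of the Efron--Morris estimator \cite{EM} and of Breiman's garrote \cite{Bre}.

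\subsubsection{Lower Bound}

\begin{theorem}[Short version of Thm.~\ref{thm lower}]
Let $\lambda>0$, and let $\min\{s,1\}\ge160\sqrt\eps$. A linear sketch that yields $(1+\eps)$-approximate minimizers of \eqref{eq ridge} whenever $\sd_\lambda(Y^*)\le s$ has dimension $\Omega(\min\{nd,(n+d)s/\eps\})$.
\end{theorem}

For $s\le\sqrt\eps/2$ the zero matrix is a valid answer, so the condition on $s$ is necessary up to its constant. The theorem concerns sketches; we do not prove a lower bound on the running time of arbitrary algorithms.

Without regularization, Clarkson and Woodruff \cite{CW09} proved a streaming space lower bound of $\Omega((n+d)k/\eps)$. Boutsidis \emph{et al.} \cite{BWZ} matched it up to an additive $\poly(k/\eps)$. Epperly and Webber \cite{EW} show that the plain generalized Nystr\"om method needs order $k/\eps^2$ sketching vectors.

\subsection{Basic Definitions and Notation}

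We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\ip{\cdot}{\cdot}$ for the entrywise inner product, and $M_h$ for a best rank-$h$ approximation of $M$. Inequalities between sequences are entrywise. We use von Neumann's inequality $\ip{M}{M'}\le\ip{\sigma(M)}{\sigma(M')}$. The matrix and sequence objectives are
\[
F_A(Z)\equiv\norm{Z-A}_F^2+g(Z),\qquad F_a(z)\equiv\norm{z-a}^2+g(z).
\]
Let $\tau(r)$ be the time to minimize $F_a$ over $\R^r_{\ge0}$, given $a\in\R^r_{\ge0}$. For the ridge problem, $\tau(r)=O(r)$.

Arithmetic operations on reals and random draws have unit cost, and the SVD of a $j\times j$ matrix costs $O(j^3)$. Implied constants may depend on a fixed $\gamma\in(0,1/10]$ and on the constant in the definition of tameness. The letter $K$ denotes a sufficiently large constant.

\begin{fact}[Rectangular multiplication]\label{fact mm}
A matrix product whose three dimensions are $N,j,j$, in any order, can be computed in time $O(Nj^{1+\gamma})+\poly(j)$.
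\end{fact}

Indeed, Lotti and Romani \cite{LR} prove that the exponent of products with dimensions $j^t,j,j$ is $t+1+o(1)$ as $t\to\infty$. Fix $t$ with exponent below $t+1+\gamma$, and cut the long dimension into $\lceil N/j^t\rceil$ blocks. The recent bound $t+1+1/(4t)$ of \cite{Uzn}, which we do not need, allows $t=O(1/\gamma)$.

A matrix $\Pi$ is a \emph{$\delta$-embedding} for a subspace with orthonormal basis $O$ if $\norm{O^\top(\Pi^\top\Pi-I)O}\le\delta$. A \emph{CountSketch} has one random sign per column, in a random row. A \emph{sparse embedding} is a stack of $\zeta=O(1)$ independent CountSketches of equal size, scaled by $\zeta^{-1/2}$. A \emph{Gaussian embedding} with $p$ rows has independent $N(0,1/p)$ entries.

\begin{fact}[See \cite{Sar,CW13,NN}]\label{fact emb}
A sparse or Gaussian embedding $\Pi$ with $p$ rows satisfies, for fixed $M,M'$,
\begin{equation}\label{eq amm}
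\E\norm{M^\top(\Pi^\top\Pi-I)M'}_F^2\le\tfrac2p\norm{M}_F^2\norm{M'}_F^2,\qquad
\E\bigl(\norm{\Pi M}_F^2-\norm{M}_F^2\bigr)^2\le\tfrac2p\norm{M}_F^4 .
\end{equation}
For a fixed subspace of dimension at most $j$, each of the following is a $\delta$-embedding with any desired constant probability: a CountSketch with $p\ge Kj^2/\delta^2$; a Gaussian embedding with $p\ge Kj/\delta^2$; and, for constant $\delta$ and suitable constant $\zeta$, a sparse embedding with $p\ge Kj^{1+\gamma}$.
\end{fact}

\section{General Regularization}

\subsection{Reduction to the spans of two sketches}\label{sec range}

\begin{definition}[Shrinkage]
Let $a\ge0$ be nonincreasing. A sequence $z$ is an \emph{$(s,r)$-shrinkage} of $a$ if $0\le z\le a$, at most $r$ entries of $z$ are nonzero, and $\sum_{i:z_i>0}z_i/a_i\le s$.
\end{definition}

\begin{lemma}\label{lem shrink}
Let $z$ be an $(s,r)$-shrinkage of $a$, and let $\eps\in(0,1)$.
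\begin{enumerate}
\item[(i)] The nonincreasing rearrangement of $z$ is an $(s,r)$-shrinkage of $a$ with no larger $F_a$.
\item[(ii)] The set $H\equiv\{i:z_i>a_i/2\}$ has $|H|\le2s$, and $\sum_{i\notin H}a_i^2\le4F_a(z)$.
\item[(iii)] Zeroing all entries with $z_i\le\eps a_i$ leaves at most $s/\eps$ nonzero entries, and multiplies $F_a$ by at most $(1-\eps)^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $i<j$ and $z_i<z_j$, then $a_i\ge a_j\ge z_j>z_i$. Exchanging $z_i$ and $z_j$ keeps $z\le a$, and increases neither $\sum z_i/a_i$ nor $\norm{z-a}$. This gives (i). For (ii) and (iii), at most $s/t$ indices have $z_i>ta_i$, and the others have $a_i\le(a_i-z_i)/(1-t)$. Take $t=1/2$ and $t=\eps$, and use that $g$ is nonnegative and monotone.
\end{proof}

We ask of a sketch the two properties used by Sarl\'os \cite{Sar}, with separate parameters.

\begin{definition}
A random matrix $S$ is an \emph{$(r,m)$-sketch} if each of the following holds with probability at least $0.999$: for a fixed subspace of dimension at most $r$, it is a $\frac12$-embedding; and for fixed $M,M'$, we have $\norm{M^\top(S^\top S-I)M'}_F\le\norm{M}_F\norm{M'}_F/\sqrt m$.
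\end{definition}

\begin{lemma}\label{lem sketch}
For $1\le r\le m$ there is an $(r,m)$-sketch $S$ with $O(m)$ rows such that $SA$ can be computed in time $O(\nnz(A)+n+dmr^\gamma)+\poly(r)$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact emb} and Markov's inequality, a sparse embedding $\Pi$ with $O(m+r^{1+\gamma/3})$ rows has both properties, with any smaller constants we wish. If $r^{1+\gamma/3}\le m$, take $S=\Pi$. Otherwise take $S=\Pi'\Pi$, with $\Pi'$ a Gaussian embedding with $O(m)$ rows. The embedding property composes. So does the product property, by the triangle inequality and the second bound in \eqref{eq amm}. By Fact~\ref{fact mm} with $\gamma/3$, multiplying $\Pi A$ by $\Pi'$ costs $O(dr^{(1+\gamma/3)^2})+\poly(r)$, and $r^{(1+\gamma/3)^2}\le mr^\gamma$.
\end{proof}

In the next lemma, the projection $P_0$ records a restriction already made on the other side. The sketch is of $A$, not of $AP_0$, so both sides can be sketched in the same pass.

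\begin{lemma}\label{lem range}
Let $P_0$ be a fixed orthogonal projection of $\R^d$, let $z$ be an $(s,r)$-shrinkage of $a\equiv\sigma(AP_0)$, and let $\Delta\equiv F_a(z)+\norm{A-AP_0}_F^2$. Let $R^\top$ be an $(r,m)$-sketch, and let $P$ be the orthogonal projection onto $\range(AR)$. With probability at least $0.998$, there is a $(2s,r)$-shrinkage $z'$ of $b\equiv\sigma(PAP_0)$ with
\[
F_b(z')+\norm{A-PAP_0}_F^2\le(1+256s/m)\Delta .
\]
\end{lemma}

\begin{proof}
Assume $z$ is nonincreasing, and let $AP_0=\sum_ia_iu_iv_i^\top$ be an SVD. If $z_i>0$ then $a_i>0$, so $P_0v_i=v_i$ and $Av_i=a_iu_i$. Let $W$ have the columns $\sqrt{z_i/a_i}\,v_i$ for these $i$. Then $\norm{W}\le1$ and $\norm{W}_F^2\le s$. With $H$ as in Lemma~\ref{lem shrink}, let $V_H$ have columns $v_i$, $i\in H$, and let $B\equiv A(I-V_HV_H^\top)$. We have
\[
\norm{B}_F^2=\norm{A-AP_0}_F^2+\sum_{i\notin H}a_i^2\le4\Delta .
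\]
Put $D\equiv RR^\top-I$. The columns of $V_H$ and $W$ lie in one subspace of dimension at most $r$. So with probability at least $0.998$,
\[
\norm{V_H^\top DW}\le\tfrac12\qquad\text{and}\qquad\norm{BDW}_F\le2\sqrt{s\Delta/m}.
\]
Since $(I-P)AR=0$,
\[
(I-P)AW=-(I-P)ADW=-(I-P)AV_H\,(V_H^\top DW)-(I-P)BDW .
\]
Let $\xi\equiv\norm{(I-P)AW}_F$. As $z_i/a_i>1/2$ on $H$, we have $\norm{(I-P)AV_H}_F\le\sqrt2\,\xi$. Hence $\xi\le\xi/\sqrt2+2\sqrt{s\Delta/m}$, which gives
\begin{equation}\label{eq xi}
\xi^2\le64s\Delta/m .
\end{equation}
For $Z\equiv\sum_iz_iu_iv_i^\top$, von Neumann's inequality yields
\[
\ip{z}{a-b}\le\ip{Z}{AP_0}-\ip{Z}{PAP_0}=\sum_iz_ia_i\norm{(I-P)u_i}^2=\xi^2 .
\]
Every term $z_i(a_i-b_i)$ on the left is nonnegative, since $b\le a$.

By Pythagoras, for any sequence $y\ge0$,
\[
F_b(y)+\norm{A-PAP_0}_F^2=\norm{A}_F^2+\norm{y}^2-2\ip{y}{b}+g(y),
\]
and the same identity holds with $a$ and $AP_0$ in place of $b$ and $PAP_0$. At $y=z$ the displayed quantity is therefore at most $\Delta+2\xi^2$. Now zero each $z_i$ for which $b_i<a_i/2$. This adds at most $2z_ib_i\le2z_i(a_i-b_i)$ for each such $i$, so at most $2\xi^2$ in all. Replace every other $z_i$ by $\min\{z_i,b_i\}$, which does not increase the cost. The result $z'$ has $z'\le b$ and $z_i'/b_i\le2z_i/a_i$ on its support, and its cost is at most $\Delta+4\xi^2$.
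\end{proof}

\begin{corollary}\label{cor range}
Let $\eps\le1/10$ and $s\ge\max\{\eps,\sd_{g,k}(A)\}$. Put $m\equiv\lceil s/\eps\rceil$ and $r\equiv\min\{k,m\}$. Let $S$ and $R^\top$ be independent $(r,m)$-sketches, and let $P_1$ and $P_2$ project orthogonally onto $\range(AR)$ and $\range(A^\top S^\top)$. With probability at least $0.99$, there is a $(4s,r)$-shrinkage $z'$ of $b\equiv\sigma(P_1AP_2)$ with
\[
F_b(z')+\norm{A-P_1AP_2}_F^2\le(1+O(\eps))\Delta_* .
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem shrink}(iii) turns $z^*$ into an $(s,r)$-shrinkage of $\sigma(A)$ of cost $(1+O(\eps))\Delta_*$. Apply Lemma~\ref{lem range} to $A^\top$, with $P_0=I$ and the sketch $S$. Then fix $S$, and apply it to $A$, with $P_0=P_2$ and the sketch $R^\top$.
\end{proof}

\subsection{Estimation of the core}

Fix $S$ and $R$, and let $\ell=O(m)$, $\ell\ge m$, bound the number of rows of $S$ and of $R^\top$. Put $N\equiv A-P_1AP_2$ and $\nu\equiv\norm{N}_F$. Call $Q_1,Q_2$ \emph{good bases} if the columns of $Q_i$ form a basis of $\range(P_i)$, and the singular values of $Q_i$ lie in $[1-\eps,1+\eps]$. The \emph{core} is the matrix $C$ with $P_1AP_2=Q_1CQ_2^\top$. For every $M$,
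\begin{equation}\label{eq pyth}
\norm{Q_1MQ_2^\top-A}_F^2=\norm{Q_1(M-C)Q_2^\top}_F^2+\nu^2 .
\end{equation}
We estimate $C$ in two steps. The first is fast and accurate; it is a form of the affine embeddings of \cite{CW13}. The second reduces the number of measurements to $O(m^2)$.

\begin{lemma}\label{lem core1}
Let $S_1,S_2$ be independent sparse embeddings with $p\ge K\ell$ rows, such that $S_i$ is a $\frac12$-embedding for $\range(P_i)$ with probability at least $0.999$. With probability at least $0.99$, the following holds for all good bases. The linear map $\Psi(M)\equiv S_1Q_1MQ_2^\top S_2^\top$ has singular values in $[1/3,2]$, and
\[
S_1AS_2^\top=\Psi(C+E_0)+N',
\]
where $N'\perp\range(\Psi)$, $\norm{E_0}_F=O(\nu\sqrt{\ell/p})$, and $\nu/2\le\norm{N'}_F\le2\nu$.
\end{lemma}

\begin{proof}
The embedding property and $\eps\le1/10$ give the bound on $\Psi$. We have $S_1AS_2^\top=\Psi(C)+S_1NS_2^\top$. So we take $E_0\equiv\Psi^+(S_1NS_2^\top)$, and let $N'$ be the part of $S_1NS_2^\top$ orthogonal to $\range(\Psi)$.

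Fix orthonormal bases $O_i$ of $\range(P_i)$, and let $D_i\equiv S_i^\top S_i-I$. Since $\Psi^+=(\Psi^\top\Psi)^{-1}\Psi^\top$ and $Q_i=O_iO_i^\top Q_i$, the norm $\norm{E_0}_F$ is at most a constant times the Frobenius norm of
\[
O_1^\top(I+D_1)N(I+D_2)O_2=O_1^\top D_1NO_2+O_1^\top ND_2O_2+O_1^\top D_1ND_2O_2 .
\]
Here we used $O_1^\top NO_2=0$. By \eqref{eq amm}, the three terms have expected squared norms at most $(2\ell/p)\nu^2$, $(2\ell/p)\nu^2$ and $(2\ell/p)^2\nu^2$. Markov's inequality gives the bound on $E_0$. The second bound in \eqref{eq amm}, used on each side, gives $\norm{S_1NS_2^\top}_F\in[3\nu/4,2\nu]$ with probability at least $0.999$. Finally $\norm{\Psi(E_0)}_F\le\nu/4$ when $K$ is large.
\end{proof}

Let $U_q$ and $V_q$ hold the first $q$ left and right singular vectors of $C$, for $q\le\rank(C)$. We regard $p\times p$ matrices as vectors in $\R^{p^2}$.

\begin{lemma}\label{lem core2}
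Fix $S_1,S_2,Q_1,Q_2$ satisfying the conclusion of Lemma~\ref{lem core1}, with $p\ge\ell^3$. Let $G$ be a Gaussian embedding of $\R^{p^2}$ with $L=K\ell^2$ rows, and put
\[
y\equiv G(S_1AS_2^\top),\qquad \hat C\equiv(G\Psi)^+y,\qquad\eta\equiv K'\norm{y-G\Psi\hat C}/m ,
\]
for a large enough constant $K'$. With probability at least $0.99$ we have $\eta=O(\nu/m)$, and $E\equiv\hat C-C$ satisfies
\begin{equation}\label{eq noise}
\norm{E}\le\eta\sqrt m,\qquad\norm{E}_F\le\eta m,\qquad\norm{U_q^\top EV_q}\le\eta\sqrt q\quad\text{for all }q\le\rank(C).
\end{equation}
\end{lemma}

\begin{proof}
We use the usual independence argument for Gaussian least squares (see, e.g., \cite{HMT,EW}). As $N'\perp\range(\Psi)$, the vector $GN'$ is independent of $G\Psi$, and its entries are independent $N(0,\norm{N'}_F^2/L)$. Thus $\norm{y-G\Psi\hat C}^2$ is $\norm{N'}_F^2/L$ times a $\chi^2$ variable with between $L-\ell^2$ and $L$ degrees of freedom. With probability at least $0.995$, then, $\norm{y-G\Psi\hat C}\in[\nu/4,4\nu]$ and, by Fact~\ref{fact emb}, $\norm{(G\Psi)^+}\le6$ with $G\Psi$ injective.

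Condition on such a $G\Psi$. Then $E=E_0+E_1$, where $E_1\equiv(G\Psi)^+GN'$ is a centered Gaussian matrix. For unit vectors $u,v$, the standard deviation of $u^\top E_1v$ is at most $\theta\equiv12\nu/\sqrt L=O(\nu/m)$. The norm of a $q\times q$ matrix is at most twice the maximum of its bilinear form over two $\frac14$-nets of the sphere, each of size at most $9^q$. Hence
\[
\Pr\bigl[\norm{U_q^\top E_1V_q}>10\theta\sqrt q\bigr]\le2\cdot81^qe^{-25q/2}\le2e^{-8q},
\]
and these probabilities sum to less than $0.001$. In the same way, $\norm{E_1}\le10\theta\sqrt\ell$ with probability at least $0.999$, and then $\norm{E_1}_F\le10\theta\ell$. Since $\norm{E_0}_F=O(\nu/m)$, $\ell=O(m)$ and $\eta\ge K'\nu/(4m)$, we obtain \eqref{eq noise}.
\end{proof}

\subsection{Solving the problem for a noisy core}\label{sec noisy}

Given $\hat C$ with SVD $\sum_i\hat c_i\hat u_i\hat v_i^\top$, and a parameter $\rho\ge0$, define
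\begin{equation}\label{eq rule}
a_i\equiv(\hat c_i-\rho/\hat c_i)_+\quad(i\le r),\qquad
\hat z\in\operatorname*{argmin}_{z\in\R^r_{\ge0}}F_a(z),\qquad
\hat Z\equiv\sum_{i\le r}\hat z_i\hat u_i\hat v_i^\top ,
\end{equation}
with $a_i\equiv0$ if $\hat c_i=0$. Monotonicity of $g$ forces $\hat z\le a$. The following lemma is deterministic.

\begin{lemma}\label{lem noisy}
Let $C=\sum_ic_iu_iv_i^\top$ be an SVD, let $z$ be a nonincreasing $(s,r)$-shrinkage of $c$ with $g(z)<\infty$, and let $Z\equiv\sum_iz_iu_iv_i^\top$. Put $h\equiv\lfloor2s\rfloor$ and $\beta\equiv\norm{C-C_h}_F$. Suppose $\hat C=C+E$, where $\norm{U_q^\top EV_q}\le\eta\sqrt q$ for all $q\le\rank(C)$. If $\rho\ge6\eta\beta+8\norm{E}^2$, then
\[
F_C(\hat Z)\le F_C(Z)+8s\eta\norm{\hat Z-Z}_F+5s\rho .
\]
\end{lemma}

\begin{proof}
\emph{The effect of shrinking.} Let $\hat s\equiv\sum_{i:\hat z_i>0}\hat z_i/\hat c_i$. Whenever $\hat z_i>0$ we have $a_i=\hat c_i-\rho/\hat c_i$, so
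\[
\ip{a}{\hat z}=\ip{\hat C}{\hat Z}-\rho\hat s .
\]
For $i\le r$ we have $0\le\hat c_i-a_i\le\sqrt\rho$ and $\hat c_i(\hat c_i-a_i)\le\rho$. Also $c_i\le\hat c_i+\norm{E}\le\hat c_i+\sqrt\rho$. So $c_i(\hat c_i-a_i)\le2\rho$, and with von Neumann's inequality,
\[
\ip{a}{z}\ge\ip{\hat c}{z}-2s\rho\ge\ip{\hat C}{Z}-2s\rho .
\]
The inequality $F_a(\hat z)\le F_a(z)$ says that $\norm{\hat z}^2+g(\hat z)-\norm{z}^2-g(z)\le2\ip{a}{\hat z-z}$. Therefore
\begin{equation}\label{eq basic}
F_C(\hat Z)-F_C(Z)\le2\ip{a}{\hat z-z}-2\ip{C}{\hat Z-Z}\le2\ip{E}{\hat Z-Z}-2\rho\hat s+4s\rho .
\end{equation}

\emph{The leading block of the noise.} Let $j\equiv\min\{2h,\rank(C)\}$, $E^\circ\equiv U_jU_j^\top EV_jV_j^\top$, and $E'\equiv E-E^\circ$. Then $\norm{E^\circ}_F\le\eta j\le4s\eta$, so
\begin{equation}\label{eq head}
\ip{E^\circ}{\hat Z-Z}\le4s\eta\norm{\hat Z-Z}_F .
\end{equation}

\emph{The rest of the noise.} We have $\norm{E'}\le2\norm{E}$. We claim that
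\begin{equation}\label{eq corner}
\norm{U_q^\top E'V_q}\le3\eta\beta/c_q\qquad(1\le q\le\rank(C)).
\end{equation}
For $q\le j$ the left side is zero. For $q>j$ it is at most $2\eta\sqrt q$, and $q>2h$ gives $qc_q^2\le2(q-h)c_q^2\le2\beta^2$. This proves \eqref{eq corner}. In particular,
\begin{equation}\label{eq fixed}
|\ip{E'}{Z}|\le\sum_{i:z_i>0}3\eta\beta\,z_i/c_i\le s\rho/2 .
\end{equation}

To handle $\hat Z$, which depends on $E$, we use the perturbation argument of Wedin \cite{Wed}, at the scale of each singular value separately. Fix $i$ with $\hat c_i>0$, and let $q\ge0$ be the number of singular values of $C$ exceeding $\hat c_i/2$. Put $\alpha\equiv\norm{(I-U_qU_q^\top)\hat u_i}$ and $\alpha'\equiv\norm{(I-V_qV_q^\top)\hat v_i}$. Project the equations $\hat c_i\hat u_i=(C+E)\hat v_i$ and $\hat c_i\hat v_i=(C+E)^\top\hat u_i$ away from $U_q$ and $V_q$. This gives
\[
\hat c_i\alpha\le\tfrac12\hat c_i\alpha'+\norm{E},\qquad\hat c_i\alpha'\le\tfrac12\hat c_i\alpha+\norm{E},
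\]
so $\alpha+\alpha'\le4\norm{E}/\hat c_i$. By \eqref{eq corner}, with the first term below absent if $q=0$,
\[
|\hat u_i^\top E'\hat v_i|\le\norm{U_q^\top E'V_q}+(\alpha+\alpha')\norm{E'}\le\frac{6\eta\beta+8\norm{E}^2}{\hat c_i}\le\frac{\rho}{\hat c_i}.
\]
Summing, $\ip{E'}{\hat Z}\le\rho\hat s$. Substitute this bound, \eqref{eq head} and \eqref{eq fixed} into \eqref{eq basic}. The terms in $\hat s$ cancel, and the lemma follows.
\end{proof}

\subsection{The algorithm}

If $s<\eps$, then $Z=0$ is a $(1+O(\eps))$-approximate solution by Lemma~\ref{lem shrink}(iii). We therefore assume $s\ge\eps$.

\begin{theorem}\label{thm gen}
Let $\eps\in(0,1]$ and $\eps\le s\le k$. There are an integer $r\le\min\{k,O(s/\eps)\}$ and a linear sketch of dimension $O(\min\{nd,(n+d)s/\eps\})$ with the following property. For any spectral regularizer $g$ and any $A$ with $\sd_{g,k}(A)\le s$, one can compute from the sketch $\tilde Y\in\R^{n\times r}$ and $\tilde X\in\R^{r\times d}$ such that, with probability at least $9/10$,
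\[
\norm{\tilde Y\tilde X-A}_F^2+g(\tilde Y\tilde X)\le(1+\eps)\Delta_* .
\]
If $g$ is tame, the total time is
\[
O\bigl(\nnz(A)+(n+d)\,\eps^{-1}s\,r^\gamma\bigr)+\poly(\lceil s\rceil/\eps)+\tau(r).
\]
For arbitrary $g$, the same bound holds with $(s/\eps)^\gamma$ in place of $r^\gamma$.
\end{theorem}

\begin{proof}
It is enough to obtain the factor $1+O(\eps)$ for small $\eps$, and then rescale $\eps$. Take $m$ and $r$ as in Corollary~\ref{cor range}, and $S,R^\top$ from Lemma~\ref{lem sketch}. Let $S_1,S_2$ be CountSketches with $p=\lceil K(\ell^2/\eps^2+\ell^3)\rceil$ rows, and let $G$ be as in Lemma~\ref{lem core2}. All five matrices are independent. The algorithm is as follows.
\begin{enumerate}
\item Form the sketch, which consists of $AR$, $SA$ and $y=G(S_1AS_2^\top)$.
\item Find matrices $T_1,T_2$ that define bases $Q_1\equiv ART_1$ and $Q_2\equiv(SA)^\top T_2$; the $Q_i$ are not formed. If $g$ is tame, make $S_1Q_1$ an orthonormal basis of $\range(S_1AR)$, and $S_2Q_2$ one of $\range(S_2(SA)^\top)$. Otherwise make the $Q_i$ themselves orthonormal, using the Gram matrices of $AR$ and $(SA)^\top$.
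\item From $y$, $S_1Q_1$ and $S_2Q_2$, compute $\hat C$ and $\eta$ as in Lemma~\ref{lem core2}. With $h\equiv\lfloor8s\rfloor$, put $\hat\beta\equiv\norm{\hat C-\hat C_h}_F$ and $\rho\equiv6\eta\hat\beta+14m\eta^2$.
\item Compute $\hat Z=\hat U\diag(\hat z)\hat V^\top$ by \eqref{eq rule}. Return $\tilde Y\equiv Q_1\hat U\diag(\hat z)^{1/2}$ and $\tilde X\equiv\diag(\hat z)^{1/2}\hat V^\top Q_2^\top$.
\end{enumerate}

\emph{Correctness.} With probability at least $9/10$, each $S_i$ is an $\eps$-embedding for $\range(P_i)$, so that the bases are good, and the conclusions of Corollary~\ref{cor range} and Lemmas~\ref{lem core1} and~\ref{lem core2} hold. Assume all of this.

Let $b$ and $z'$ be as in the corollary. The singular values of the core satisfy $(1-\eps)^2c_i\le b_i\le(1+\eps)^2c_i$. Multiply each nonzero $z_i'$ by $c_i/b_i$, and sort. This gives a nonincreasing $(4s,r)$-shrinkage $z$ of $c$ with
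\begin{equation}\label{eq comp}
F_c(z)+\nu^2\le(1+O(\eps))\Delta_* .
\end{equation}
Here we used tameness in the first case of step 2; in the second case $c=b$.

We apply Lemma~\ref{lem noisy} with $4s$ in place of $s$; note that $F_C(Z)=F_c(z)$. By Lemma~\ref{lem shrink}(ii), $\beta^2\le4F_c(z)=O(\Delta_*)$. By \eqref{eq noise}, $|\hat\beta-\beta|\le\norm{E}_F\le\eta m$ and $\norm{E}^2\le m\eta^2$. Hence
\[
6\eta\beta+8\norm{E}^2\le\rho\le6\eta\beta+20m\eta^2 .
\]
Also $\eta=O(\nu/m)=O(\sqrt{\Delta_*}/m)$, so $\rho=O(\Delta_*/m)$. Finally $s/m\le\eps$, and the triangle inequality gives $\norm{\hat Z-Z}_F\le F_C(\hat Z)^{1/2}+F_C(Z)^{1/2}$. The lemma now yields
\[
F_C(\hat Z)\le F_c(z)+O(\eps)\bigl(\Delta_*+F_C(\hat Z)\bigr).
\]
With \eqref{eq comp}, this gives $F_C(\hat Z)+\nu^2\le(1+O(\eps))\Delta_*$.

The output is $\tilde Y\tilde X=Q_1\hat ZQ_2^\top$. Its singular values are at most $(1+\eps)^2$ times those of $\hat Z$, and are equal to them if the $Q_i$ are orthonormal. In either case \eqref{eq pyth} gives $F_A(\tilde Y\tilde X)\le(1+O(\eps))F_C(\hat Z)+\nu^2$, as required.

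\emph{Sketch dimension.} The sketch has at most $(n+d)\ell+K\ell^2$ entries, which is $O((n+d)m)$ when $m\le n+d$. If $nd\le(n+d)m$, and so in particular if $m>n+d$, we use $A$ itself as the sketch and run the algorithm afterwards.

\emph{Running time.} Step 1 takes $O(\nnz(A)+(n+d)mr^\gamma)+\poly(p)$. The products $S_1(AR)$ and $S_2(SA)^\top$ take $O((n+d+p)\ell)$. The Gram matrices, needed only if $g$ is not tame, take $O((n+d)\ell^{1+\gamma})+\poly(\ell)$ by Fact~\ref{fact mm}. To form $\tilde Y$ we multiply $AR$ by a matrix with at most $\ell$ rows and $r$ columns. This is $O(\ell/r)$ products with dimensions $n,r,r$, and takes $O(n\ell r^\gamma)+\poly(\ell)$. The same applies to $\tilde X$. Everything else takes $\poly(p)+\tau(r)$.
\end{proof}

\begin{remark}[All regularizers at once]
Only the event behind \eqref{eq xi} depends on $g$ and $k$. Suppose that $S$ and $R^\top$ are instead Gaussian with $4m$ rows, so that $SA$ and $AR$ cost $O(m(\nnz(A)+n+d))$. Then $\norm{(I-P)A}^2=O(\norm{A-A_m}_F^2/m)$ with probability at least $0.998$, by \cite[Thm.~10.6]{HMT} with target rank and oversampling both $2m$. Since $|H|\le m$, this implies $\xi^2\le s\norm{(I-P)A}^2=O(s\norm{B}_F^2/m)$ for every choice of $z$ and $P_0$. So a single sketch of the same dimension succeeds simultaneously for all $g$ and $k$ with $\sd_{g,k}(A)\le s$. In particular, $\lambda$ may be chosen after looking at the sketch.
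\end{remark}

If we allow a larger core sketch and use only square matrix multiplication, the additive term has small degree.

\begin{theorem}\label{thm small}
For tame $g$, a solution as in Theorem~\ref{thm gen} can also be found from $A$ in time
\[
O(\nnz(A))+\tO\bigl((n+d)\,\eps^{-1}s\,r^{\omega-2+\gamma}+s^3\eps^{-7}\bigr)+\tau(r).
\]
\end{theorem}

\begin{proof}
Keep $S$ and $R$, and carry out the product in Lemma~\ref{lem sketch} and the products in step 4 by square blocks. They then cost $O((n+d)mr^{\omega-2+\gamma}+m^3)$. In step 2, obtain $T_1,T_2$ from subsampled randomized Hadamard transforms in place of $S_1,S_2$. These are $\eps$-embeddings with $\tO(\ell/\eps^2)$ rows \cite{Tro}, so good bases are found in time $\tO((n+d)\ell+\ell^3/\eps^2)$.

For the core, let $S_1,S_2$ be sparse embeddings with $p=\Theta(\ell/\eps^2+\ell^{1.1})$ rows, and omit $G$. By Lemma~\ref{lem core1},
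\[
\hat C\equiv(S_1Q_1)^+\,S_1AS_2^\top\,((S_2Q_2)^+)^\top=C+E_0,\qquad\norm{E_0}_F=O(\eps\nu).
\]
Computing $\hat C$ takes $O((p/\ell)^2)$ products and two inversions of matrices of size at most $\ell\times\ell$. As $\omega<2.8$, this is $O(m^3\eps^{-4})=O(s^3\eps^{-7})$ time. Use \eqref{eq rule} with $\rho=0$. Then $\hat Z$ minimizes $F_{\hat C}$ over matrices of rank at most $r$, so $F_C(\hat Z)\le F_C(Z)+2\norm{E_0}_F\norm{\hat Z-Z}_F$. This inequality replaces Lemma~\ref{lem noisy} in the proof of Theorem~\ref{thm gen}.
\end{proof}

The additive term in \cite[Thm.~28]{ACW} is $\tO(\eps^{-7}s^2\min\{k,s/\eps\})$, and $s\le\min\{k,s/\eps\}$. So for the ridge problem, Theorem~\ref{thm small} is at least as good as that result in every term.

\section{Ridge Low-Rank Approximation}

For the ridge penalty, the benefit of a singular value is quadratic in its excess over $\lambda$. This lets us lower the rank before sketching.

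\begin{lemma}\label{lem rank}
Suppose $\sd_\lambda(Y^*)\le s$ and $\delta\in(0,1]$. Replacing $k$ by $\min\{k,\lfloor2s/\sqrt\delta\rfloor\}$ multiplies the optimum of \eqref{eq ridge} by at most $1+\delta$, and does not increase the statistical dimension. If $s\le\sqrt\delta/2$, then $Y=0$, $X=0$ is a $(1+\delta)$-approximate minimizer.
\end{lemma}

\begin{proof}
On the support of $z^*$, the ratios $t_i\equiv z_i^*/\sigma_i=1-\lambda/\sigma_i$ are nonincreasing and sum to at most $s$. Zeroing $z_i^*$ raises the cost by $\sigma_i^2-(2\lambda\sigma_i-\lambda^2)=t_i^2\sigma_i^2$. If $t_i\le\sqrt\delta/2$, then
\[
t_i^2\sigma_i^2=\frac{t_i^2}{(1-t_i)^2}(\sigma_i-z_i^*)^2\le\delta(\sigma_i-z_i^*)^2 .
\]
So zeroing all such entries costs at most $\delta\Delta_*$. At most $2s/\sqrt\delta$ entries remain, and none remain if $s\le\sqrt\delta/2$. Lowering $k$ only removes terms from $\sum_it_i$.
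\end{proof}

\begin{theorem}\label{thm ridge}
Let $\lambda\ge0$, $\eps\in(0,1]$, and $\sd_\lambda(Y^*)\le s\le k$. If $s\le\sqrt\eps/2$, the zero solution is a $(1+\eps)$-approximate minimizer of \eqref{eq ridge}. Otherwise let $r\equiv\min\{k,\lfloor4s/\sqrt\eps\rfloor\}$. From a linear sketch of dimension $O(\min\{nd,(n+d)s/\eps\})$, one can compute $\tilde Y\in\R^{n\times r}$ and $\tilde X\in\R^{r\times d}$ such that, with probability at least $9/10$,
\[
\norm{\tilde Y\tilde X-A}_F^2+\lambda\norm{\tilde Y}_F^2+\lambda\norm{\tilde X}_F^2\le(1+\eps)\Delta_* ,
\]
where $\Delta_*$ is the optimum of \eqref{eq ridge} for rank $k$. The total time is
\[
O\bigl(\nnz(A)+(n+d)\,\eps^{-1}s\,r^\gamma\bigr)+\poly(s/\eps).
\]
\end{theorem}

\begin{proof}
The first claim is part of Lemma~\ref{lem rank}. For the second, that lemma with $\delta=\eps/4$ lets us replace $k$ by $r$. Apply Theorem~\ref{thm gen} to the tame regularizer $g=2\lambda\norm{\cdot}_*$, with accuracy $\eps'$ a small constant multiple of $\eps$. Since the bases are good, the factors returned in step 4 satisfy
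\[
\norm{\tilde Y}_F^2+\norm{\tilde X}_F^2\le2(1+\eps')^2\sum_i\hat z_i\le2(1+O(\eps'))\norm{\tilde Y\tilde X}_* .
\]
So their ridge objective is at most $(1+O(\eps'))F_A(\tilde Y\tilde X)\le(1+\eps)\Delta_*$. Finally, $s>\sqrt\eps/2$ gives $1/\eps\le4(s/\eps)^2$, so the additive term is $\poly(s/\eps)$.
\end{proof}

\begin{remark}
The output rank cannot be improved beyond a constant factor. For $\eps<1/4$, let $A=\sigma I_k$ with $1-\lambda/\sigma=2\sqrt\eps$, so that $s=2k\sqrt\eps$. Any solution of rank at most $k/2=s/(4\sqrt\eps)$ has excess cost at least $(k/2)(\sigma-\lambda)^2=2\eps\norm{A}_F^2>\eps\Delta_*$.
\end{remark}

\section{Lower Bound on the Sketch Dimension}

The proof constructs two inputs that have the same sketch but no common near-optimal solution. The first lemma gives a criterion for the latter. Write $\Delta_*(A)$ for the optimum of \eqref{eq ridge} on input $A$.

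\begin{lemma}\label{lem pair}
Let $\lambda>0$, let $\bar A=\sum_i\bar\sigma_i\bar u_i\bar v_i^\top$ be an SVD, and put $M\equiv\sum_{i\le k,\,\bar\sigma_i>\lambda}(1-\lambda/\bar\sigma_i)\bar v_i\bar v_i^\top$. If one pair $(Y,X)$ is a $(1+\eps)$-approximate minimizer for both inputs $A^\pm\equiv\bar A\pm B$, then
\[
\tr(BMB^\top)\le\eps\max\{\norm{A^+}_F^2,\norm{A^-}_F^2\}.
\]
\end{lemma}

\begin{proof}
Let $\mu\equiv\frac12(\Delta_*(A^+)+\Delta_*(A^-))$. The average cost of $(Y,X)$ on $A^+$ and $A^-$ equals its cost on $\bar A$ plus $\norm{B}_F^2$. Hence
\[
\Delta_*(\bar A)+\norm{B}_F^2\le(1+\eps)\mu .
\]
The optimal right factor $\bar X$ for $\bar A$ has rows $(\bar\sigma_i-\lambda)_+^{1/2}\bar v_i^\top$, so $\bar X^\top(\bar X\bar X^\top+\lambda I)^{-1}\bar X=M$. For any input $A$, fixing the right factor to be $\bar X$ and optimizing the left factor gives
\[
\Delta_*(A)\le\norm{A}_F^2-\tr(AMA^\top)+\lambda\norm{\bar X}_F^2 ,
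\]
with equality for $A=\bar A$. Averaging over $A^\pm$ gives $\mu\le\Delta_*(\bar A)+\norm{B}_F^2-\tr(BMB^\top)$. So $\tr(BMB^\top)\le\eps\mu$, and $\Delta_*(A^\pm)\le\norm{A^\pm}_F^2$.
\end{proof}

We now describe the hard inputs. Assume that $n\ge d\ge k\ge s$, that $n$ is large, and that $\min\{s,1\}\ge160\sqrt\eps$. Set
\[
q\equiv\lceil s/2\rceil,\quad t\equiv\frac{s}{4q},\quad n'\equiv n-q,\quad d'\equiv\min\Bigl\{d,\Bigl\lfloor\frac{s}{600\eps}\Bigr\rfloor\Bigr\},\quad\theta^2\equiv\frac{100n'}{t},\quad\lambda\equiv(1-t)\theta .
\]
Then $\min\{s,1\}/4\le t\le1/2$, so $\eps\le t^2/1600$. It follows that $q\le\min\{k,d'\}$. Also $d'\le n\le3n'$.

For a set $J\subset\{1,\dots,d'\}$ of size $q$, let $I_J\in\R^{d'\times q}$ consist of the columns of the identity indexed by $J$. For $G\in\R^{n'\times d'}$, define
\[
A_J(G)\equiv\begin{bmatrix}\theta I_J^\top\\ G\end{bmatrix}.
\]
We append $d-d'$ zero columns, and leave them out of the notation.

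\begin{lemma}\label{lem hard}
Suppose $\norm{G}\le3\sqrt{n'}$. Then $A_J(G)$ has exactly $q$ singular values above $\lambda$, and each has $t\le1-\lambda/\sigma_i\le2t$. In particular its statistical dimension is at most $s$. The projection $P$ onto the corresponding right singular vectors satisfies $\norm{(I-P)I_J}\le0.045$.
\end{lemma}

\begin{proof}
The Gram matrix is $\theta^2I_JI_J^\top+G^\top G$, and $\norm{G^\top G}\le0.09\,t\theta^2$. So its top $q$ eigenvalues lie in $[\theta^2,(1+t)\theta^2]$, and the others are below $\theta^2/4\le\lambda^2$. This gives the first claims, as $2qt\le s$.

Let $V$ hold the top $q$ eigenvectors, and let the diagonal matrix $\Lambda$ hold their eigenvalues. Then $(I-I_JI_J^\top)V\Lambda=(I-I_JI_J^\top)G^\top GV$, so $\norm{(I-I_JI_J^\top)V}\le0.09t$. The ranges of $V$ and $I_J$ have equal dimension, so this norm equals $\norm{(I-P)I_J}$.
\end{proof}

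\begin{theorem}\label{thm lower}
Let $\lambda>0$, $s\le k\le\min\{n,d\}$ and $\min\{s,1\}\ge160\sqrt\eps$, and let $\max\{n,d\}$ exceed an absolute constant. Suppose that, for every $A$ with $\sd_\lambda(Y^*)\le s$, a $(1+\eps)$-approximate minimizer of \eqref{eq ridge} can be recovered with probability at least $2/3$ from a linear sketch of dimension $L$. The recovery procedure may know the sketching map and use unlimited time. Then
\[
L=\Omega\bigl(\min\{nd,(n+d)s/\eps\}\bigr).
\]
\end{theorem}

\begin{proof}
By transposing, assume $n\ge d$. Scaling $A$ and $\lambda$ by the same factor scales the problem, so we may take $\lambda$ as above. We suppose that $L\le n'd'/400$, and reach a contradiction.

Let $\mathcal S$ be the sketching map. The linear map $B\mapsto\mathcal S\bigl(\left[\begin{smallmatrix}0\\B\end{smallmatrix}\right]\bigr)$ on $\R^{n'\times d'}$ has a kernel of codimension at most $L$. Independently of $\mathcal S$, draw $J$ uniformly, and draw $G$ with independent $N(0,1)$ entries. Write $G=\bar G+B$, where $B$ is in the kernel and $\bar G$ is orthogonal to it. Put $G^\pm\equiv\bar G\pm B$ and $A^\pm\equiv A_J(G^\pm)$.

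Given $\mathcal S$ and $J$, both $G^+$ and $G^-$ are standard Gaussian, as they differ by a reflection. The inputs $A^+$ and $A^-$ have the same sketch, so with the same random choices they produce the same output. Consider the following events, where $o(1)$ refers to $n\to\infty$.
\begin{enumerate}
\item[(a)] $\norm{G^\pm}\le3\sqrt{n'}$ and $\norm{GI_J}_F\ge0.9\sqrt{qn'}$. This fails with probability $o(1)$, by Gaussian concentration and $\E\norm{G}\le\sqrt{n'}+\sqrt{d'}\le(1+\sqrt3)\sqrt{n'}$.
\item[(b)] $\norm{\bar GI_J}_F\le0.2\sqrt{qn'}$. Since $\bar G$ is independent of $J$, we have $\E\norm{\bar GI_J}_F^2\le qL/d'\le qn'/400$. So this fails with probability at most $1/16$.
\item[(c)] The output is a $(1+\eps)$-approximate minimizer for both $A^+$ and $A^-$. By Lemma~\ref{lem hard}, each input has statistical dimension at most $s$ with probability $1-o(1)$. So this fails with probability at most $2/3+o(1)$.
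\end{enumerate}
For large $n$ there is an outcome in which all three hold. Fix one. By (a), the matrices $\bar G=(G^++G^-)/2$ and $B=(G^+-G^-)/2$ have spectral norm at most $3\sqrt{n'}$. Apply Lemma~\ref{lem hard} to $\bar A\equiv A_J(\bar G)$, and let $P$ be the resulting projection. Then
\[
\norm{BP}_F\ge\norm{BPI_J}_F\ge\norm{BI_J}_F-\norm{B}\,\norm{(I-P)I_J}_F\ge(0.7-0.135)\sqrt{qn'}\ge\tfrac12\sqrt{qn'} .
\]
The matrix $M$ of Lemma~\ref{lem pair} satisfies $M\succeq tP$, so $\tr(BMB^\top)\ge tqn'/4=sn'/16$. On the other hand, (a), (c) and that lemma give
\[
\tr(BMB^\top)\le\eps(q\theta^2+9n'd')=\frac{25\eps}{t^2}\,sn'+9\eps d'n'\le\Bigl(\frac1{64}+\frac9{600}\Bigr)sn'<\frac{sn'}{16}.
\]
This is a contradiction. Hence $L>n'd'/400=\Omega(n\min\{d,s/\eps\})$.
\end{proof}

\begin{thebibliography}{CCKW22}

\bibitem[ACW17]{ACW} H.~Avron, K.~L. Clarkson, and D.~P. Woodruff. Sharper bounds for regularized data fitting. In \emph{APPROX/RANDOM}, 2017. Numbering follows arXiv:1611.03225.

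\bibitem[Bre95]{Bre} L.~Breiman. Better subset regression using the nonnegative garrote. \emph{Technometrics}, 37, 1995.

\bibitem[BWZ16]{BWZ} C.~Boutsidis, D.~P. Woodruff, and P.~Zhong. Optimal principal component analysis in distributed and streaming models. In \emph{STOC}, 2016. arXiv:1504.06729.

\bibitem[CCKW22]{CCKW} N.~Chepurko, K.~L. Clarkson, P.~Kacham, and D.~P. Woodruff. Near-optimal algorithms for linear algebra in the current matrix multiplication time. In \emph{SODA}, 2022. arXiv:2107.08090.

\bibitem[CW09]{CW09} K.~L. Clarkson and D.~P. Woodruff. Numerical linear algebra in the streaming model. In \emph{STOC}, 2009.

\bibitem[CW13]{CW13} K.~L. Clarkson and D.~P. Woodruff. Low rank approximation and regression in input sparsity time. In \emph{STOC}, 2013.

\bibitem[EM72]{EM} B.~Efron and C.~Morris. Empirical Bayes on vector observations: an extension of Stein's method. \emph{Biometrika}, 59, 1972.

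\bibitem[EW26]{EW} E.~N. Epperly and R.~J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

\bibitem[HMT11]{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 53, 2011.

\bibitem[LR83]{LR} G.~Lotti and F.~Romani. On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoretical Computer Science}, 23, 1983.

\bibitem[LW20]{LW} Y.~Li and D.~P. Woodruff. Input-sparsity low rank approximation in Schatten norm. In \emph{ICML}, 2020. arXiv:2004.12646.

\bibitem[NN13]{NN} J.~Nelson and H.~L. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. In \emph{FOCS}, 2013.

\bibitem[OMTK15]{OMTK} T.-H. Oh, Y.~Matsushita, Y.-W. Tai, and I.~S. Kweon. Fast randomized singular value thresholding for low-rank optimization. arXiv:1509.00296, 2015.

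\bibitem[Sar06]{Sar} T.~Sarl\'os. Improved approximation algorithms for large matrices via random projections. In \emph{FOCS}, 2006.

\bibitem[Tro11]{Tro} J.~A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. \emph{Advances in Adaptive Data Analysis}, 3, 2011.

\bibitem[Uzn26]{Uzn} P.~Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

\bibitem[Wed72]{Wed} P.-\AA. Wedin. Perturbation bounds in connection with singular value decomposition. \emph{BIT}, 12, 1972.

\end{thebibliography}

\end{document}
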